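\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Asymmetric Random Projections from Samples:\\ A Sharp Threshold at Half the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric random projections reduce the variance of inner product estimates through a linear pre-processing fitted to two distributions on $\R^d$. We determine how much of this gain survives when the distributions are known only through samples. Given $n$ and $m$ samples from two arbitrary centered Gaussians, the optimal variance can be approximated within a finite factor if and only if $n+m\ge d$. For $d/2\le n=m\le d$ the best possible factor is $\Theta(n^2/(2n-d+1)^2)$. In particular, $0.51d$ samples from each source give a constant factor, although both empirical covariances are singular, and this remains true for all centered log-concave distributions. With $0.49d$ samples there are instances whose optimal variance is arbitrarily close to zero, but on which a learned unbiased linear sketch beats an oblivious random projection by at most a constant factor.
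\end{abstract}

\section{Introduction}

A random projection \cite{JL84} compresses two vectors $x,w\in\R^d$ and retains an unbiased estimate of $\ip{x,w}$. Ryder, Karnin and Liberty \cite{RKL19} observed that one may project $Ax$ and $A^{-\top}w$ instead, for any invertible $A$. When $x$ and $w$ are drawn independently from distributions $\X$ and $\W$, the variance is then governed by
$$\Phi(A)=\E\|Ax\|^2\cdot\E\|A^{-\top}w\|^2 .$$
They compute the minimizer $A^*$ from the two covariance matrices. They also note, as a merit of the method, that it can be run from a sample of the data, but they do not analyze how large the sample must be.

In this paper we answer that question. The obvious procedure substitutes empirical covariances into the formula for $A^*$, and so requires at least $d$ samples from each distribution. We show that the true requirement is on the \emph{sum} of the two sample sizes. With $n$ samples from each of two Gaussians, the best guarantee on $\Phi(A)/\Phi(A^*)$ that any algorithm can offer is
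$$\infty\quad\text{if } n<d/2,\qquad\qquad \Theta\!\left(\frac{n^2}{(2n-d+1)^2}\right)\quad\text{if } d/2\le n\le d .$$
The guarantee drops from infinity to order $d^2$ at $n=\lceil d/2\rceil$, and it is of order $1/\delta^2$ at $n=(1/2+\delta)d$.

The reason that half the dimension suffices is that the two samples can divide the coordinates between them. We can write $x$ as a combination of the samples of $\X$, up to a residual that vanishes on the first half of the coordinates. We can do the same for $w$ on the second half. Neither residual need be small, but the two are orthogonal, so their product can be discarded. For the lower bounds we construct different instances that produce identical samples and that cannot share a good pre-processing.

\section{Comparison with Previous Results}

For known covariances, the optimal $A$ is given in \cite{RKL19}. Its value is the fidelity of the two covariances, by a variational formula that goes back to Alberti \cite{Alb83}. The best general unbiased linear sketch for known covariances follows from work on unbiased low-rank approximation \cite{BGMMS19,BCH25}.

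For unknown covariances, the best guarantee we know of comes from covariance estimation \cite{ALPT10,Ver12}: a large constant times $d$ samples from each source give both covariances, and hence $\Phi(A^*)$, within a constant factor. Minimizing $\Phi$ is equivalent to solving the semi-dual optimal transport problem between two Gaussians. The analyses there that we know of concern the plug-in estimator and additive error \cite{FLF19}, \cite[Section~3.3]{CNR24}. Seyboldt, Carlson and Carpenter \cite{SCC26} minimize the same objective to precondition Hamiltonian Monte Carlo. Their samples come in dependent pairs, and they add a ridge term when there are fewer than $d$ of them. We know of no earlier multiplicative guarantee from fewer than $d$ samples that is free of condition numbers, and of no earlier lower bound for this problem.

We borrow three ideas. James and Stein \cite{JS61} showed that a covariance estimator built on an ordering of the coordinates can beat every fully equivariant one. Our algorithm is of this kind, and here the ordering makes a finite guarantee possible where no equivariant rule exists. The almost invariant priors in our lower bounds come from the proof of the Hunt--Stein theorem \cite[Chapter~8]{LR05}. Finally, one step of our algorithm is the two-sided low-rank approximation of \cite{CW09,TYUC17}.

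\section{Data Dependent Random Projections from Samples}\label{sec:main}

Throughout, $x\sim\X$ and $w\sim\W$ are independent and centered, with covariances $\Sigma_X=Q_X^\top Q_X$ and $\Sigma_W=Q_W^\top Q_W$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Known Covariances}

Writing $x=Q_X^\top g$ and $w=Q_W^\top h$ with $g,h$ isotropic, we have $\ip{x,w}=g^\top Sh$ for $S=Q_XQ_W^\top$. Let
$$F=F(x,w)=\|S\|_*,\qquad \sigma^2=\|S\|_F^2=\E\ip{x,w}^2\le F^2,$$
where $\|\cdot\|_*$ is the nuclear norm. Both quantities are continuous functions of the covariances alone.

\begin{lemma}[\cite{RKL19}]\label{lem:opt}
Every invertible $A$ satisfies $\Phi(A)\ge F^2$. If the covariances are positive definite, there is an $A^*$ with $\E\|A^*x\|^2=\E\|(A^*)^{-\top}w\|^2=F$.\footnote{In \cite{RKL19} the minimum is expressed through the eigenvalues of $\Sigma_X$ and $\Sigma_W$. That expression applies to commuting covariances, with eigenvalues paired by common eigenvectors. In general their minimizer attains $F^2$.}
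\end{lemma}

A Gaussian projection to $k$ dimensions, applied to $Ax$ and $A^{-\top}w$, has mean squared error exactly $(\sigma^2+\Phi(A))/k$. So $\Phi(A)/F^2$ measures the price of using $A$ instead of $A^*$, up to a factor of two.

\begin{definition}
A \emph{learner} is a possibly randomized map from $X\in\R^{d\times n}$ and $W\in\R^{d\times m}$ to an invertible matrix $A$. It is \emph{$\rho$-competitive} on $(\X,\W)$ if $\Phi(A)\le\rho F^2$ with probability at least $2/3$ when the columns of $X$ and $W$ are independent samples of $\X$ and $\W$. We let $\rho(d,n,m)$ be the infimum of the $\rho$ for which a single learner is $\rho$-competitive on all pairs of centered Gaussians with positive definite covariances.
\end{definition}

By symmetry we may take $m\le n$. We assume $1\le m\le n\le d$ and put
$$\Delta=n+m-d+1 .$$

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}\leavevmode
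\begin{enumerate}
\item[(a)] If $n+m<d$ then $\rho(d,n,m)=\infty$.
\item[(b)] $\rho(d,n,m)\ge c\,d/m$, and this holds even if the learner is given $\Sigma_X$.
\item[(c)] If $n+m\ge d$ then $\rho(d,n,m)\ge c\,nm/\Delta^2$.
\end{enumerate}
\end{theorem}

Below the threshold, it does not help to abandon the form $(RA,RA^{-\top})$, for example by allowing dependent output coordinates as suggested in \cite{RKL19}. Call a distribution over pairs of $k\times d$ matrices $(R_1,R_2)$ an \emph{unbiased linear sketch} if $\E R_1^\top R_2=I$. Its estimate is $\ip{R_1x,R_2w}$.

\begin{theorem}\label{thm:sketch}
Let $d$ be even, let $D=d-2n\ge2$, and let $k\le D$. Consider any procedure that turns $n$ samples from each source into an unbiased linear sketch. For every $\varepsilon>0$ there is a pair of nondegenerate Gaussians with $F\le\varepsilon$ and $\Phi(I)\le d^2/4+\varepsilon$ on which its mean squared error, averaged over the samples, is at least
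$$\frac{D^2}{4k}\cdot\frac{D-k}{D+1}.$$
\end{theorem}

On this pair an oblivious projection has error about $d^2/(4k)$. Hence for $n\le(1/2-\delta)d$ and $k\le\delta d$ the samples gain at most a factor $1/\delta^2$, whereas the covariances would gain an arbitrarily large factor.

\subsection{Our Solution}

The problem is invariant under $(x,w)\mapsto(Tx,T^{-\top}w)$, and the plug-in rule respects this symmetry. For $n=m<d$ no deterministic rule can respect it. Indeed, almost surely $\R^d=\operatorname{range}X\oplus\ker W^\top$. The map $T$ that is the identity on the first summand and doubles the second satisfies $TX=X$ and $T^{-\top}W=W$. An equivariant rule would therefore make $x\mapsto\|ATx\|$ proportional to $x\mapsto\|Ax\|$, which is impossible.

Algorithm~\ref{alg:elim} breaks the symmetry by ordering the coordinates. It eliminates them from the left with samples of $\X$ and from the right with samples of $\W$. Each step spends one sample, taken from the source that has more remaining. We describe the output $A$ through its action on a pair $x,w$.

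\begin{algorithm}[ht]
\caption{Two-Ended Elimination}\label{alg:elim}
\begin{algorithmic}
\STATE {\bfseries Input:} samples $X\in\R^{d\times n}$ and $W\in\R^{d\times m}$ with $n+m\ge d$
\STATE $\tau\gets|\ip{Xe_1,We_1}|$, \ $J\gets\{1,\dots,d\}$, \ $\xi\gets x$, \ $\eta\gets w$
\FOR{$t=1,\dots,d$}
\STATE let $n_t,m_t$ be the current numbers of columns of $X,W$
\IF{$n_t\ge m_t$ (an \emph{$X$-step})}
\STATE $i\gets\min J$
\STATE right-multiply $X$ by an orthogonal matrix, determined by row $i$, that turns row $i$ into $(+,0,\dots,0)$
\STATE remove the first column of $X$ and call it $v$
\STATE $a\gets\xi_i/v_i$, \quad $\gamma_t\gets\tau n_t\sqrt{m/(n(m_t+1))}$
\STATE $\tilde x_t\gets\sqrt{\gamma_t}\,a$, \quad $\tilde w_t\gets\ip{v,\eta}/\sqrt{\gamma_t}$, \quad $\xi\gets\xi-av$
\ELSE
\STATE do the same with the roles of the two sources exchanged and $i\gets\max J$ (a \emph{$W$-step})
\ENDIF
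\STATE delete coordinate $i$ from $J,X,W,\xi,\eta$
\ENDFOR
\STATE {\bfseries Output:} the matrix $A$ of the linear map $x\mapsto\tilde x$
\end{algorithmic}
\end{algorithm}

An $X$-step uses the identity $\ip{\xi,\eta}=a\ip{v,\eta}+\ip{\xi-av,\eta}$, in which coordinate $i$ of $\xi-av$ is zero. It follows that $\ip{\tilde x,\tilde w}=\ip{x,w}$ for all $x,w$. So $A$ is invertible and $\tilde w=A^{-\top}w$.

We measure the result by $\Lambda(A)=\E\|Ax\|^2+\E\|A^{-\top}w\|^2$. This cost is additive over blocks of coordinates and satisfies $\Phi\le\Lambda^2/4$. By Lemma~\ref{lem:opt} its minimum is $2F$, attained at $A^*$.

\begin{lemma}\label{lem:elim}
For nondegenerate Gaussians, with probability at least $0.9$ the output of Algorithm~\ref{alg:elim} satisfies
$$\Lambda(A)\le CB\sigma,\qquad\text{where } B=\sqrt{nm/\Delta}+\sqrt n\,\log(n/m).$$
\end{lemma}

To reach the optimal rate we first spend a fraction of the $\Delta$ surplus samples on splitting off a low-rank part of the inner product. This reduces $\sigma$ to $O(F/\sqrt\Delta)$.

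\begin{theorem}\label{thm:upper}
If $n+m\ge d$ then
$$\rho(d,n,m)\le C\left(\frac{nm}{\Delta^2}+\frac n\Delta\log^2\frac nm\right).$$
\end{theorem}

Since $\Delta\le m+1$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give $\rho(d,n,m)=\Theta(nm/\Delta^2)$ whenever $n=O(m)$. In general they agree up to a factor $O(\log^2(2n/m))$.

The threshold at half the dimension is not special to Gaussians.

\begin{theorem}\label{thm:lc}
For every $0<\delta\le1/2$ there are $C_\delta$ and $d_\delta$ with the following property. For $d\ge d_\delta$, a learner with $\lceil(1/2+\delta)d\rceil$ samples from each source is $C_\delta$-competitive on all pairs of centered log-concave distributions with positive definite covariances.
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}.

\section{Applications}

\subsection{Fast Matrix Multiplication}

Suppose that the columns of two matrices are independent samples of two centered Gaussians, and that we want all inner products between them. Learn $A$ from $n$ columns of each matrix, and sketch the other columns with a Gaussian projection to $k$ dimensions. A $\rho$-competitive learner gives mean squared error at most $(1+\rho)F^2/k$ per entry. For $C\le\rho\le cd^2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the number of columns necessary and sufficient for this guarantee is $n=d/2+\Theta(d/\sqrt\rho)$.

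\subsection{Linear regression and classification}

Here $x$ is a data point and $w$ is a regressor. Since $\W$ is unavailable, \cite{RKL19} start from an isotropic prior. One might try to learn $\W$ instead, from the regressors of $m$ earlier tasks. By Theorem~\ref{thm:lower}(b), in the worst case this leaves $\Phi$ a factor $\Omega(d/m)$ above its optimum, however much unlabeled data is available. By Theorem~\ref{thm:upper}, $d$ unlabeled points already attain this factor up to $\log^2(2d/m)$.

\section{Future Directions}

We have not determined the logarithmic factor when $m\ll n$, or the best $C_\delta$ for log-concave distributions. Our hard instances are extremely ill-conditioned, and it would be useful to know how the threshold is smoothed by a bound on the condition number. Finally, Theorem~\ref{thm:lower}(c) concerns pre-processing followed by an oblivious projection. What is the exact trade-off among $n$, $m$ and $k$ near the threshold for general unbiased sketches?

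\begin{thebibliography}{BGMMS19}
\bibitem[Alb83]{Alb83} P. M. Alberti. A note on the transition probability over $C^*$-algebras. \emph{Lett. Math. Phys.} 7, 1983.
\bibitem[ALPT10]{ALPT10} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.} 23, 2010.
\bibitem[BCH25]{BCH25} L. P. Barnes, S. Cameron and B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647.
\bibitem[BGMMS19]{BGMMS19} F. Benzing, M. Gauy, A. Mujika, A. Martinsson and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. \emph{ICML}, 2019.
\bibitem[CNR24]{CNR24} S. Chewi, J. Niles-Weed and P. Rigollet. Statistical optimal transport. arXiv:2407.18163.
\bibitem[CW09]{CW09} K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. \emph{STOC}, 2009.
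\bibitem[FLF19]{FLF19} R. Flamary, K. Lounici and A. Ferrari. Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. Preprint, 2019.
\bibitem[JL84]{JL84} W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem[JS61]{JS61} W. James and C. Stein. Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symposium}, 1961.
\bibitem[LR05]{LR05} E. Lehmann and J. Romano. \emph{Testing Statistical Hypotheses}, third edition. Springer, 2005.
\bibitem[RKL19]{RKL19} N. Ryder, Z. Karnin and E. Liberty. Asymmetric random projections. arXiv:1906.09489.
\bibitem[SCC26]{SCC26} A. Seyboldt, E. Carlson and B. Carpenter. Preconditioning Hamiltonian Monte Carlo by minimizing Fisher divergence. arXiv:2603.18845.
\bibitem[TYUC17]{TYUC17} J. Tropp, A. Yurtsever, M. Udell and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
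\bibitem[Ver12]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

A \emph{Gaussian matrix} has independent standard normal entries. We say that an estimate holds \emph{typically} if, for every $\epsilon>0$, it holds with probability at least $1-\epsilon$ with constants that depend only on $\epsilon$. Any bounded number of such estimates typically hold together.

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
We have $F=\|(AQ_X^\top)^\top A^{-\top}Q_W^\top\|_*\le\|AQ_X^\top\|_F\|A^{-\top}Q_W^\top\|_F=\Phi(A)^{1/2}$. In the positive definite case take $Q_X,Q_W$ square, and let $S=UDV^\top$ be a singular value decomposition. For $A^*=D^{1/2}U^\top Q_X^{-\top}$, both $A^*x$ and $(A^*)^{-\top}w$ have covariance $D$.
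\end{proof}

\begin{lemma}\label{lem:gauss}
The following hold typically.
\begin{enumerate}
\item[(i)] For a fixed matrix $M$ and a standard Gaussian vector $g$, $\;c\|M\|_F\le\|Mg\|\le C\|M\|_F$.
\item[(ii)] For an $r\times\ell$ Gaussian matrix $\Gamma$ with $r\le\ell$, $\;c\ell\le\det(\Gamma\Gamma^\top)^{1/r}\le C\ell$.
\item[(iii)] For independent chi-square variables $\chi_j^2$ with $j=1,2,\dots$ degrees of freedom, and simultaneously for all $0\le i<j$, $\;cj\le\chi_j^2\le Cj$ and $\prod_{l=i+1}^j(1+\chi_l^{-2})\le C\frac{j+1}{i+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Normalize $\|M\|_F=1$. The upper bound is Markov's inequality. Also $\E e^{-\lambda\|Mg\|^2}\le(1+2\lambda)^{-1/2}$, and taking $\lambda=1/(2u)$ gives $\Pr[\|Mg\|^2\le u]\le\sqrt{eu}$.

(ii) The upper bound follows from $\det(\Gamma\Gamma^\top)^{1/r}\le\|\Gamma\|_F^2/r$. By Gram--Schmidt the determinant is distributed as $\prod_{j=\ell-r+1}^\ell\chi_j^2$. The bound in (i) gives $\E(j/\chi_j^2)^{1/4}\le C$, so $\E\prod_j(j/\chi_j^2)^{1/(4r)}\le C$ by the AM--GM inequality. Now apply Markov's inequality and $\prod_jj\ge(\ell/e)^r$.

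(iii) Chernoff's bound for the tail of $\chi_j^2$ beyond $uj$ is $(ue^{1-u})^{j/2}$. Its sum over $j$ tends to zero as $u\to0$ or $u\to\infty$, which proves the first claim. On that event,
$$\sum_l|\chi_l^{-2}-1/l|\le C\sum_l|\chi_l^2-l|/l^2 .$$
The last sum has mean at most $\sqrt2\sum_l l^{-3/2}$, so it is typically bounded. Hence the product is at most $C\prod_{l=i+1}^j(1+1/l)=C\frac{j+1}{i+1}$.
\end{proof}

\subsection{Lower bounds}

Our hard instances have singular covariances, so we first justify their use. Given a learner, its \emph{$\varepsilon$-smoothing} adds independent $\mathcal N(0,\varepsilon I)$ noise to every sample and then runs the learner. We count this noise among the learner's coins.

\begin{lemma}\label{lem:smooth}
Suppose a learner is $\rho$-competitive on all nondegenerate Gaussians. Fix a prior on pairs of positive semidefinite covariances with $F>0$ almost surely. For all small enough $\varepsilon$, the $\varepsilon$-smoothing achieves $\Phi(A)\le2\rho F^2$ with probability at least $0.66$ under this prior.
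\end{lemma}

\begin{proof}
Let $\Phi_\varepsilon,F_\varepsilon$ refer to the covariances $\Sigma_X+\varepsilon I$ and $\Sigma_W+\varepsilon I$. With probability at least $2/3$ we have $\Phi(A)\le\Phi_\varepsilon(A)\le\rho F_\varepsilon^2$. By continuity, $\Pr[F_\varepsilon^2>2F^2]\to0$ as $\varepsilon\to0$.
\end{proof}

We say that the smoothed learner \emph{succeeds} when $\Phi(A)\le2\rho F^2$.

Next, split $\R^d=\R^{d_1}\oplus\R^{s}\oplus\R^{d_3}$ and consider the group of matrices
$$N(B_1,B_2,B_3)=\begin{pmatrix}I&0&0\\B_1&I&0\\B_3&B_2&I\end{pmatrix}.$$
Let $\pi_\kappa$ be the law of $N(\kappa\Gamma_1,\kappa\Gamma_2,\kappa^2\Gamma_3)$, where the $\Gamma_i$ are independent Gaussian matrices.

\begin{lemma}\label{lem:inv}
Let $\zeta$ be a random variable whose law does not depend on $\kappa$, let $N_0$ be a group element determined by $\zeta$, and let $N\sim\pi_\kappa$ be independent of $\zeta$. Then the total variation distance between $(NN_0,\zeta)$ and $(N,\zeta)$ tends to zero as $\kappa\to\infty$.
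\end{lemma}

\begin{proof}
By dominated convergence we may fix $N_0=N(B_1',B_2',B_3')$. We have
$$N(B_1,B_2,B_3)\,N_0=N(B_1+B_1',\;B_2+B_2',\;B_3+B_3'+B_2B_1').$$
Given $B_1$ and $B_2$, the third block is a Gaussian of scale $\kappa^2$, and its shift has expected norm $O(\kappa)$. Removing this shift changes the law by $o(1)$. What remains is a fixed shift of Gaussians of scale $\kappa$, which also changes the law by $o(1)$.
\end{proof}

The rate in this lemma does not depend on the learner. Below we therefore choose $\kappa$ first and the smoothing parameter afterwards. The vectors $g_1,z,g_3,z'$ are independent standard Gaussians. The matrices $G_1,Z$ hold the $n$ sampled values of $g_1,z$, and $G_3,Z'$ hold the $m$ sampled values of $g_3,z'$. We will use that the nuclear norm of a matrix is at least that of any of its blocks.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Extra samples can only help, so assume $n+m=d-1$. Suppose there is a $\rho$-competitive learner. Take $(d_1,s,d_3)=(n,1,m)$ and fix $t>1$. Define row vectors $\theta=ZG_1^{-1}$ and $\theta'=Z'G_3^{-1}$, and let
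$$N_0=N\big((1-t)\theta,\;(1/t-1)\theta'^\top,\;(t-1)\theta'^\top\theta\big).$$
Direct multiplication gives
\begin{equation}\label{eq:same}
N_0(G_1,tZ,0)=(G_1,Z,0),\qquad N_0^\top(0,Z',G_3)=(0,Z'/t,G_3),
\end{equation}
where blocks are stacked vertically. With $N\sim\pi_\kappa$ and $\tilde N=NN_0$, consider the two instances
\begin{align*}
x&=N(g_1,z,0), & w&=N^{-\top}(0,z',g_3),\\
\tilde x&=\tilde N(g_1,tz,0), & \tilde w&=\tilde N^{-\top}(0,z'/t,g_3).
\end{align*}
Both have inner product $zz'$, so both have $F=1$. By \eqref{eq:same} they produce the same samples, so with the same coins the learner returns the same $A$.

By Lemma~\ref{lem:inv}, the second instance together with its samples is within $o(1)$ in total variation of the experiment in which $\tilde N\sim\pi_\kappa$ is independent of $G_1,Z,G_3,Z'$. For large $\kappa$, Lemma~\ref{lem:smooth} therefore shows that $A$ succeeds on both instances with probability at least $0.3$. In that event, regrouping the four factors and applying Lemma~\ref{lem:opt} gives
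$$(2\rho)^2\ge\E\|Ax\|^2\,\E\|A^{-\top}w\|^2\;\E\|A\tilde x\|^2\,\E\|A^{-\top}\tilde w\|^2\ge F(\tilde x,w)^2\,F(x,\tilde w)^2 .$$
The coefficient of $zz'$ in $\ip{\tilde x,w}$ is $t$. The block of $\ip{x,\tilde w}$ that pairs $g_3$ with $g_1$ is the bottom left block of $N_0^{-1}$, which equals $(1/t-1)\theta'^\top\theta$. Hence $2\rho\ge(t-1)\|\theta\|\|\theta'\|$ with probability at least $0.3$. But $\|\theta\|\|\theta'\|$ is almost surely positive, and its law depends on neither $t$ nor $\kappa$. This is a contradiction for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\Sigma_X=I$ and $w=Qh$, where $Q$ is a $d\times2m$ Gaussian matrix and $h$ is a standard Gaussian vector. Typically $F^2=\|Q\|_*^2\le2m\|Q\|_F^2\le Cm^2d$.

The samples of $\W$ are $QH$ for a $2m\times m$ Gaussian matrix $H$. Let the columns of $O$ be an orthonormal basis of $\ker H^\top$. Then $QO$ is a $d\times m$ Gaussian matrix independent of the samples, and hence of $A$. By Lemma~\ref{lem:gauss}(i), applied to the entries of $QO$, typically
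$$\Phi(A)\ge\|A\|_F^2\|A^{-\top}QO\|_F^2\ge cm\|A\|_F^2\|A^{-1}\|_F^2\ge cmd^2 .$$
Lemma~\ref{lem:smooth} now gives $\rho\ge cd/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
If $m<6\Delta$ then $nm/\Delta^2\le36d/m$, and part (b) applies. So assume $m\ge6\Delta$, and set
$$r=\Delta,\quad p=3r-1,\quad q=4r-1,\quad s=5r-1,\quad d_1=n-p,\quad d_3=m-p .$$
Then $d_1+s+d_3=d$, $d_1\ge n/2\ge r$ and $d_3\ge m/2\ge r$. Let $P,Q$ be independent $s\times q$ Gaussian matrices, and let $N\sim\pi_\kappa$. The instance is
$$x=N(g_1,Pz,0),\qquad w=N^{-\top}(0,Qz',g_3).$$
Typically $F=\|P^\top Q\|_*\le\|P\|_F\|Q\|_F\le Cr^2$. We define two changes of the instance that the learner cannot see, one of $x$ and one of $w$. Each of them alone preserves $F$, but the two changed vectors form a pair with much larger $F$.

\emph{Changing $x$.} Almost surely $Z(\ker G_1)$ is a $p$-dimensional subspace of $\R^q$. Let the columns of $O\in\R^{q\times r}$ be an orthonormal basis of its orthogonal complement, chosen as a function of this subspace. Then $O^\top Z$ vanishes on $\ker G_1$, so
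$$O^\top Z=\Theta G_1\qquad\text{for }\Theta=O^\top ZG_1^+ .$$
Let $V\in\R^{s\times r}$ be an orthonormal basis of $\ker Q^\top$, chosen as a function of $Q$, and let $E=V^\top PO$. The map $\phi_X$ replaces
$$P\ \text{ by }\ P-2VEO^\top\qquad\text{and}\qquad N\ \text{ by }\ N\cdot N(2VE\Theta,0,0).$$
Since $V^\top Q=0$, it changes neither $w$ nor $P^\top Q$. It changes $x$ to
$$\tilde x=N\big(g_1,\;Pz+2VE(\Theta g_1-O^\top z),\;0\big),$$
which agrees with $x$ on every sample.

The map $\phi_X$ fixes $O,\Theta,V$ and negates $E$, so it is an involution. Given $Q,G_1,Z$, it acts on $P$ as an orthogonal reflection, which preserves the Gaussian law. With Lemma~\ref{lem:inv}, this shows that $\phi_X$ preserves the joint law of $(N,P,Q,G_1,Z,G_3,Z')$ up to $o(1)$ in total variation as $\kappa\to\infty$.

\emph{Changing $w$.} Define $O',\Theta'$ from $G_3,Z'$ in the same way. Let $V'$ be an orthonormal basis of $\ker P^\top$, and let $E'=V'^\top QO'$. The map $\phi_W$ replaces
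$$Q\ \text{ by }\ Q-2V'E'O'^\top\qquad\text{and}\qquad N\ \text{ by }\ N\cdot N(0,-2(V'E'\Theta')^\top,0).$$
It preserves $x$, $P^\top Q$ and the samples, and it preserves the joint law up to $o(1)$. It changes $w$ to
$$\tilde w=N^{-\top}\big(0,\;Qz'+2V'E'(\Theta'g_3-O'^\top z'),\;g_3\big).$$

\emph{A competitive learner makes $F(\tilde x,\tilde w)$ small.} Neither map changes the output $A$. The involution $\phi_X$ exchanges $\E\|Ax\|^2$ with $\E\|A\tilde x\|^2$. Hence $\E\|A\tilde x\|^2>\E\|Ax\|^2$ with probability at most $1/2+o(1)$. Since $\phi_W$ almost preserves the law, $A$ succeeds on $(x,\tilde w)$ with probability at least $0.66-o(1)$. So for large $\kappa$, with probability at least $0.15$,
\begin{equation}\label{eq:cross}
F(\tilde x,\tilde w)^2\le\E\|A\tilde x\|^2\,\E\|A^{-\top}\tilde w\|^2\le\E\|Ax\|^2\,\E\|A^{-\top}\tilde w\|^2\le2\rho F^2 .
\end{equation}

\emph{Typically $F(\tilde x,\tilde w)$ is large.} The block of $\ip{\tilde x,\tilde w}$ that pairs $g_1$ with $g_3$ is $4\Theta^\top E^\top V^\top V'E'\Theta'$. The AM--GM inequality for its $r$ largest singular values gives
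$$F(\tilde x,\tilde w)\ge4r\Big[\det(\Theta\Theta^\top)^{1/2}\,|\det E|\,|\det V^\top V'|\,|\det E'|\,\det(\Theta'\Theta'^\top)^{1/2}\Big]^{1/r}.$$
We bound each factor by Lemma~\ref{lem:gauss}(ii). No independence among the factors is needed.
\begin{itemize}
\item Each of $E,E'$ is an $r\times r$ Gaussian matrix. So typically $|\det E|^{1/r}$ and $|\det E'|^{1/r}$ are at least $c\sqrt r$.
\item The ranges of $V$ and $V'$ are independent and uniformly distributed. So $|\det V^\top V'|$ is distributed as $|\det\Gamma_0|/\det(\Gamma\Gamma^\top)^{1/2}$, where $\Gamma$ is an $r\times s$ Gaussian matrix and $\Gamma_0$ consists of its first $r$ columns. Its $r$th root is typically at least $c$.
\item The matrix $O$ depends only on the restriction of $Z$ to $\ker G_1$. Given $G_1$, this is independent of the restriction of $Z$ to the row space of $G_1$. So $\Theta\Theta^\top=\Gamma(G_1G_1^\top)^{-1}\Gamma^\top$ for an $r\times d_1$ Gaussian matrix $\Gamma$ independent of $G_1$. By rotation invariance, $\det(\Theta\Theta^\top)$ is distributed as $\det(\Gamma\Gamma^\top)$ times the leading $r\times r$ minor of $(G_1G_1^\top)^{-1}$. The reciprocal of this minor is the Gram determinant of the first $r$ rows of $G_1$ after projecting away the other rows. These projected rows form a Gaussian matrix with $n-d_1+r=q$ columns. Thus typically $\det(\Theta\Theta^\top)^{1/r}\ge cd_1/q\ge cn/r$, and likewise $\det(\Theta'\Theta'^\top)^{1/r}\ge cm/r$.
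\end{itemize}
Altogether, with probability at least $0.9$ we have $F(\tilde x,\tilde w)\ge cr\sqrt{nm}$ and $F\le Cr^2$. This event intersects the event \eqref{eq:cross}, so $\rho\ge c\,nm/r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $V$ be a uniformly random subspace of dimension $d/2$. Take $\Sigma_X=\Pi_V+\varepsilon'I$ and $\Sigma_W=\Pi_{V^\perp}+\varepsilon'I$, where $\Pi$ denotes orthogonal projection. For small $\varepsilon'$, the values of $F$ and $\Phi(I)$ are as claimed.

Each sample is the sum of a vector in $V$ or $V^\perp$ and of noise, and we reveal both summands. Let $\mathcal E$ be the $D$-dimensional orthogonal complement of the $2n$ noiseless samples, and let $M=R_1^\top R_2$. Given the revealed data and $M$, the space $V\cap\mathcal E$ is a uniform subspace of $\mathcal E$ of dimension $D/2$, by invariance under the rotations of $\mathcal E$. Its orthogonal complement in $\mathcal E$ is $V^\perp\cap\mathcal E$. So the mean squared error is at least
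$$\E\|\Pi_V(M-I)\Pi_{V^\perp}\|_F^2\ge(D/2)^2\,\E(u^\top M_{\mathcal E}v)^2 ,$$
where $M_{\mathcal E}$ is the compression of $M$ to $\mathcal E$ and $(u,v)$ is a uniform orthonormal pair in $\mathcal E$.

For a fixed $D\times D$ matrix $K$, we have $\E(u^\top Ku)^2\le((\Tr K)^2+2\|K\|_F^2)/(D(D+2))$. If $K$ has rank at most $k$ then also $\|K\|_F^2\ge(\Tr K)^2/k$. Therefore
$$\E(u^\top Kv)^2=\frac{\E\|K^\top u\|^2-\E(u^\top Ku)^2}{D-1}\ge\frac{D\|K\|_F^2-(\Tr K)^2}{D(D-1)(D+2)}\ge\frac{D-k}{k}\cdot\frac{(\Tr K)^2}{D^2(D+1)} .$$
Unbiasedness gives $\E\Tr M_{\mathcal E}=D$, so $\E(\Tr M_{\mathcal E})^2\ge D^2$. The claimed bound thus holds on average over $V$, and hence for some $V$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Write $x=Lg$ and $w=Uh$, where $L$ is lower triangular, $U$ is upper triangular, both have positive diagonals, and $g,h$ are standard Gaussians. Then $S=L^\top U$, and $S_{JJ}=L_{JJ}^\top U_{JJ}$ for every interval $J$. At each step we write the current state as
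$$X=L_{JJ}G,\qquad\xi=L_{JJ}g,\qquad W=U_{JJ}H,\qquad\eta=U_{JJ}h .$$

\emph{The law of one step.} Initially $G$ and $H$ are independent Gaussian matrices. Consider an $X$-step. Row $i$ of $X$ is a positive multiple of row $i$ of $G$, so the rotation is independent of the other rows of $G$. After the rotation, the first column of $G$ is $(\chi,z)$. Here the \emph{pivot} $\chi^2$ is chi-square with $n_t$ degrees of freedom, and $z$ is a standard Gaussian vector on $J'=J\setminus\{i\}$. The other columns vanish in row $i$ and form a Gaussian matrix on $J'$. These three objects are independent of each other and of all earlier pivots and vectors $z$. By triangularity,
$$a=g_i/\chi,\qquad\ip{v,\eta}=(\chi,z)^\top S_{JJ}h,\qquad g\gets g_{J'}-az,$$
while $H$ and $h$ simply lose their first row and coordinate. A $W$-step is symmetric.

Let $\E'$ denote expectation over $x$, $w$ and the samples, conditional on all the pivots. Under $\E'$ the variables of the two sources are independent. By induction, before step $t$ we have $\E'gg^\top=\alpha_tI$ and $\E'hh^\top=\beta_tI$. Here $\alpha_t$ is the product of $1+\chi^{-2}$ over the earlier $X$-steps, and $\beta_t$ is the same product over the earlier $W$-steps.

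Assume that the pivots of both sources satisfy Lemma~\ref{lem:gauss}(iii), as they typically do. Then $\alpha_t\le Cn/(n_t+1)$ and $\beta_t\le Cm/(m_t+1)$. In an $X$-step, let $s_t$ be the squared norm of row $i$ of $S_{JJ}$. We get
$$\E'a^2=\frac{\alpha_t}{\chi^2}\le\frac{Cn}{n_t^2},\qquad\E'\ip{v,\eta}^2\le\beta_t(\chi^2s_t+\sigma^2)\le\frac{Cm}{m_t+1}(n_ts_t+\sigma^2).$$
The symmetric bounds hold in a $W$-step, with $s_t$ the squared norm of column $i$ of $S_{JJ}$. No entry of $S$ is counted in two steps, so $\sum_ts_t\le\sigma^2$.

\emph{Summing the steps.} Every $\gamma_t$ is proportional to $\tau$. So $\Lambda(A)=\tau Y_1+Y_2/\tau$, where $Y_1$ and $Y_2$ are the contributions of the two kinds of outputs when the algorithm is run with $\tau=1$. With $\nu_t=\max(n_t,m_t)$ and $\mu_t=\min(n_t,m_t)+1$, the bounds above give
$$\E'Y_1\le C\sum_t\frac{\sqrt{nm}}{\nu_t\sqrt{\mu_t}},\qquad\E'Y_2\le C\sigma^2\sum_t\frac{\sqrt{nm}}{\nu_t\sqrt{\mu_t}}+C\sum_ts_t\sqrt{\frac{nm}{\mu_t}} .$$
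In the first $n-m$ steps, $\mu_t=m+1\ge\Delta$ and $\nu_t$ runs from $n$ down to $m+1$. These steps contribute at most $\sqrt n\log(n/m)$ to the first sum. Afterwards $|n_t-m_t|\le1$, so $\mu_t\ge\nu_t\ge(n_t+m_t)/2$. The numbers $n_t+m_t$ are distinct integers that are at least $\Delta$. So the later steps contribute at most $C\sqrt{nm}\sum_{j\ge\Delta}j^{-3/2}\le C\sqrt{nm/\Delta}$. Finally, $\mu_t\ge\Delta/2$ throughout, so the last sum is at most $C\sigma^2\sqrt{nm/\Delta}$.

Hence typically $Y_1\le CB$ and $Y_2\le CB\sigma^2$. Two applications of Lemma~\ref{lem:gauss}(i), one for each of the two samples that define $\tau$, show that typically $c\sigma\le\tau\le C\sigma$. The lemma follows.
\end{proof}

For the next proof we use the following case of \cite[Theorem~4.3]{TYUC17}. Let $S$ be a $d\times d$ matrix with singular values $s_1\ge s_2\ge\cdots$. Let $q=2r+1$ and $\ell=2q+1\le d$, and let $H_0\in\R^{d\times q}$ and $G_0\in\R^{d\times\ell}$ be independent Gaussian matrices. Then
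\begin{equation}\label{eq:tyuc}
\hat S=SH_0(G_0^\top SH_0)^+G_0^\top S\qquad\text{satisfies}\qquad\E\|S-\hat S\|_F^2\le4\sum_{j>r}s_j^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to achieve $\Lambda(A)\le CBF/\sqrt\Delta$. Let $K$ be a large absolute constant. If $\Delta<K$, this follows from Lemma~\ref{lem:elim} and $\sigma\le F$. Otherwise put $r=\lfloor\Delta/K\rfloor$, $q=2r+1$ and $\ell=2q+1$, and recall that $m\ge\Delta-1$.

\emph{Splitting the space.} Set aside $\ell$ samples from each source. Let $X_0$ consist of the $\ell$ samples of $\X$, and let $W_0$ consist of $q$ of the samples of $\W$. Almost surely $M=W_0(X_0^\top W_0)^+X_0^\top$ is idempotent of rank $q$. So the learner can write $M=T^\top\diag(I_q,0)\,T^{-\top}$. Let $Tx=(x',x'')$ and $T^{-\top}w=(w',w'')$, with $x',w'\in\R^q$. Then
$$\ip{x',w'}=x^\top Mw=g^\top\hat Sh,\qquad\ip{x'',w''}=g^\top(S-\hat S)h,$$
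where $\hat S$ is as in \eqref{eq:tyuc}. We have $\sum_{j>r}s_j^2\le s_{r+1}F\le F^2/r$. So with probability at least $0.99$,
$$\|S-\hat S\|_F\le CF/\sqrt\Delta .$$
In this event, if $\Pi$ projects onto the range of $\hat S$, then $\|\hat S\|_*\le\|\Pi S\|_*+\sqrt q\,\|\Pi(S-\hat S)\|_F\le CF$. Condition on the samples that were set aside. The remaining samples are then independent samples of the nondegenerate Gaussian pairs $(x',w')$ and $(x'',w'')$.

\emph{The first block.} For large $K$, the number $m-\ell$ is a large multiple of $q$. So with probability at least $0.99$, the empirical covariances of $x'$ and $w'$ are within a factor of two of the true ones in the semidefinite order \cite[Corollary~5.35]{Ver12}. Let $A_1$ minimize the empirical version of $\Lambda$, using Lemma~\ref{lem:opt}. Its true cost is at most four times the optimum, which is $8\|\hat S\|_*\le CF$.

\emph{The second block.} Let $A_2$ be the output of Algorithm~\ref{alg:elim} for $(x'',w'')$. It runs in dimension $d-q$ with $n-\ell$ and $m-\ell\ge m/2$ samples, so $\Delta$ is replaced by $\Delta-2\ell+q\ge\Delta/2$. Since $\sqrt n\le\sqrt{2nm/\Delta}$, the new value of $B$ is at most a constant times the old one. By Lemma~\ref{lem:elim}, with probability at least $0.9$ the cost is at most $CB\|S-\hat S\|_F\le CBF/\sqrt\Delta$.

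The learner outputs $A=\diag(A_1,A_2)\,T$, whose cost is the sum of the two costs. Since $B/\sqrt\Delta\ge\sqrt{nm}/\Delta\ge1/2$, this sum is at most $CBF/\sqrt\Delta$. By a union bound, this happens with probability greater than $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
In this proof constants may depend on $\delta$, and all the events we use have probability tending to one as $d\to\infty$, uniformly over the distributions. Let $n=\lceil(1/2+\delta)d\rceil$ and $d_1=\lceil d/2\rceil$, so that $d_1\le n/(1+\delta)$ for large $d$. Choose $Q_X,Q_W$ so that $S$ is diagonal with entries $s_1\ge\dots\ge s_d>0$. Write $X=Q_X^\top G$ and $W=Q_W^\top H$. The columns $g_i$ of $G$ and $h_j$ of $H$ are independent, isotropic and log-concave.

\emph{Random matrix facts.} The marginal of an isotropic log-concave vector in a unit direction has density and fourth moment bounded by absolute constants. By \cite[Corollary~3.8]{ALPT10}, a $d\times n$ matrix with i.i.d.\ isotropic log-concave columns, where $n\le e^{\sqrt d}$, has norm $O(\sqrt d+\sqrt n)$ with probability at least $1-e^{-c\sqrt d}$. So we may assume $\|G\|,\|H\|\le C_0\sqrt n$ with $C_0$ absolute.

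We claim that for any fixed subspace of dimension at most $d_1$,
\begin{equation}\label{eq:smin}
\|G^\top v\|,\ \|H^\top v\|\ \ge\ c\sqrt n\,\|v\|\qquad\text{for all $v$ in the subspace.}
\end{equation}
Indeed, for a fixed unit $v$ the density bound gives $\Pr[\|G^\top v\|\le2t\sqrt n]\le(C_1t)^n$ with $C_1$ absolute. The unit sphere of the subspace has a $(t/C_0)$-net of size at most $(3C_0/t)^{n/(1+\delta)}$. A union bound with $t$ small in terms of $\delta$ proves \eqref{eq:smin} for $G$, and the same argument applies to $H$.

\emph{An identity.} Let $x_1$ and $X_1$ be the first $d_1$ coordinates of $x$ and the corresponding rows of $X$. Let $w_2$ and $W_2$ be the last $d-d_1$ coordinates of $w$ and the corresponding rows of $W$. Put $a=X_1^+x_1$ and $b=W_2^+w_2$. By \eqref{eq:smin}, $X_1X_1^\top\succeq cn\,\E x_1x_1^\top$ and $W_2W_2^\top\succeq cn\,\E w_2w_2^\top$. Hence
\begin{equation}\label{eq:ab}
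\E aa^\top\preceq(C/n)I,\qquad\E bb^\top\preceq(C/n)I .
\end{equation}
The residuals $x-Xa$ and $w-Wb$ have disjoint supports. With $M=X^\top W=G^\top SH$, this gives
\begin{equation}\label{eq:dr}
\ip{x,w}=\ip{a,\,X^\top w-Mb}+\ip{W^\top x,\,b}\qquad\text{for all }x,w .
\end{equation}

\emph{Estimating $F$.} Let $\lambda=\|M\|_*/n$. Then $\lambda\le\|G\|\|H\|F/n\le CF$. In the other direction,
$$\|M\|_*\,\|G^\top H\|\ge\Tr(M^\top G^\top H)=\sum_{i,j}(g_i^\top Sh_j)(g_i^\top h_j).$$
Each term has mean $F$ and second moment at most $C\sigma^2d\le CnF^2$. Terms that share no index are independent. Two terms that share exactly one index have covariance at most $\E(g_1^\top Sg_1)^2$ or $\E(h_1^\top Sh_1)^2$, both of which are at most $CF^2$. So the sum has mean $n^2F$ and variance at most $Cn^3F^2$. Chebyshev's inequality gives $\lambda\ge cF$.

\emph{The remaining covariances.} For $u\in\R^n$ let $v=SGu$, so that $\E\ip{u,X^\top w}^2=\|v\|^2$ and $H^\top v=M^\top u$. Write $v=v'+v''$, where $v'$ is supported on the first $d_1$ coordinates and $v''$ on the rest. Since $s_j\le2F/d$ for $j>d_1$, we have $\|v''\|\le C\lambda\|u\|/\sqrt n$. By \eqref{eq:smin},
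$$c\sqrt n\,\|v'\|\le\|H^\top v'\|\le\|M^\top u\|+C\lambda\|u\| .$$
Let $K_1=(MM^\top+\lambda^2I)^{1/4}$ and $K_2=(M^\top M+\lambda^2I)^{1/4}$. We have shown that the covariance of $X^\top w$ is at most $(C/n)K_1^4$. By \eqref{eq:ab} the same holds for $Mb$. By symmetry, the covariance of $W^\top x$ is at most $(C/n)K_2^4$.

\emph{The learner.} Define $2n\times d$ matrices $U,V$ from the samples by
$$Ux=\big(K_1a,\;K_2^{-1}W^\top x\big),\qquad Vw=\big(K_1^{-1}(X^\top w-Mb),\;K_2b\big).$$
By \eqref{eq:dr}, $U^\top V=I$. Each of the four blocks has expected squared norm at most
$$(C/n)\Tr K_i^2\le(C/n)(\|M\|_*+n\lambda)\le CF .$$
Output $A=(U^\top U)^{1/2}$. Then $\|Ax\|=\|Ux\|$. Also $A^{-\top}=(A^{-1}U^\top)V$, where $A^{-1}U^\top$ has orthonormal rows, so $\|A^{-\top}w\|\le\|Vw\|$. Hence $\Phi(A)\le CF^2$.
\end{proof}

\end{document}
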